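# The Misspecification Error of Surrogate Policies with Arbitrary Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate policy maps an instance to a direction with a statistical model, perturbs this direction, and passes it to a combinatorial oracle. Known generalization bounds compare a learned policy with the best policy of the same form. They leave open the *misspecification error*, the gap between that best policy and the true optimum. We study this error for random polynomial costs in $N$ variables. Our main result concerns a Lipschitz model followed by a Gaussian perturbation and an *arbitrary* oracle, which may be discontinuous, solve NP-hard problems, and read up to $cN^2$ coefficients. On every binary feasible set, such a policy exceeds an explicit Parisi-type value with probability at most $e^{-cN}$. On product feasible sets the plain linear oracle attains this value. This gives the misspecification error exactly and shows that no stronger oracle reduces it. The order $N^2$ cannot be improved. For semi-assignment problems of degree $k$ with many labels, the best approximation ratio is $2\sqrt k/(k+1)$. The proof rests on an oracle elimination theorem: the unstable part of an oracle's output earns no reward.

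## 1 Introduction

### 1.1 Comparing policies with the optimum

Let $\mathcal Y\subset\mathbb R^N$ be a finite set of solutions, $x$ a random instance, and $f^0$ a nonlinear cost. A surrogate policy for the problem $\min_{y\in\mathcal Y}f^0(y,x)$ returns

$$
h(x)=\hat y\big(\psi(x)+\lambda Z\big). \tag{1.1}
$$

Here $\psi$ is a statistical model, $Z$ is a Gaussian perturbation, and $\hat y$ is usually the linear oracle

$$
\hat y(\theta)\in\operatorname*{argmax}_{y\in\mathcal Y}\ \langle y,\theta\rangle. \tag{1.2}
$$

Aubin-Frankowski, De Castro, Parmentier and Rudi (2024) split the excess risk of a learned policy into four terms. They bound the perturbation bias, the estimation error and the optimization error, and leave the misspecification error open. This last term decides whether the method can succeed, since neither data nor training time reduces it.

The appeal of (1.1) is that the oracle searches all of $\mathcal Y$, and so might find solutions beyond the reach of the model. If so, a stronger oracle should give a better policy. We show that, for generic polynomial costs, even an all-powerful oracle does not carry the policy past the barrier that stops Lipschitz algorithms.

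### 1.2 Discussion on the modelling choices

**Why random polynomial costs?** Every function of binary variables is a polynomial, and Gaussian processes are the usual prior for a black-box objective. We take a polynomial of bounded degree with independent Gaussian coefficients, known in physics as a mixed $p$-spin Hamiltonian.

**Why an arbitrary oracle?** Linear layers include $\operatorname{argmax}_y\langle\theta,\phi(y)\rangle$ for any embedding $\phi$, and they are often followed by a decoder. We therefore allow any measurable map $\hat y:\mathbb R^d\to\mathcal Y$ and restrict only its dimension $d$.

**Why a Lipschitz model?** An unrestricted model could compute the optimum itself. Since (1.2) is scale invariant, the meaningful quantity is the ratio $\kappa$ between the Lipschitz constant of $x\mapsto\psi(x)$ and $\lambda$. We let $\kappa$ be arbitrarily large but independent of $N$. This covers networks of any width with bounded depth and spectral norms. It also covers a bounded number of gradient or message passing steps on the cost, after modification on an exponentially unlikely event (Huang and Sellke, 2025, Section 8). The condition concerns the instance, whereas the Lipschitz condition of Aubin-Frankowski et al. concerns the parameters.

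### 1.3 Related works

**Surrogate policies.** Perturbed oracles were introduced as differentiable layers by Berthet et al. (2020). Parmentier (2021) and Ferber et al. (2023) learn linear surrogates for nonlinear costs; see Schiffer et al. (2026) for a survey. Parmentier bounds the misspecification error from above for a two-stage spanning tree problem, by encoding an approximation algorithm as a policy. We know of no earlier matching upper and lower bounds. Two examples will illustrate ours.

*Example 1 (Semi-assignment).* Each of $n$ items receives one of $b$ labels, and the cost involves interactions between $k$ items. The case $k=2$ is the quadratic semi-assignment problem. We encode solutions by $\mathcal Y=\{\sqrt b\,e_1,\dots,\sqrt b\,e_b\}^n$.

*Example 2 (Binary programs).* Here $\mathcal Y\subset\{-1,1\}^N$ is any set with at least $e^{\alpha N}$ elements, such as the matchings of a bounded-degree graph with $N$ edges.

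**Algorithmic thresholds.** Following Subag (2021) and Montanari (2019), El Alaoui, Montanari and Sellke (2021) gave message passing algorithms on the cube. They reach a value $\mathsf{ALG}$, given by an extended Parisi formula, when that formula has a minimizer. The closest result to ours is due to Huang and Sellke (2025): for even polynomials, a Lipschitz map from instances to $[-1,1]^N$ exceeds $\mathsf{ALG}$ only with exponentially small probability. Huang and Sellke (2023) and Huang, Sellke and Sun (2026) treat other models, and Montanari (2026) gives a survey.

These impossibility results descend from the overlap gap method of Gamarnik and Sudan (2017), which needs the *output* to be stable under small changes of the instance. The output of (1.1) need not be stable. Oracles are also a known way around the method: shortest path problems can have an overlap gap and still be easy (Li and Schramm, 2025).

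### 1.4 Contributions

Theorem 1 shows that the Lipschitz barrier survives an arbitrary oracle of subquadratic dimension. Theorem 2 deduces the exact misspecification error on product sets. The main new ingredient is Theorem 7, which removes the oracle.

Several tools are borrowed. Uniform concentration through orthogonal replicas is due to Subag (2024), and Huang and Sellke (2023) applied it to algorithms. The control and martingale forms of the Parisi functional come from Auffinger and Chen (2015), El Alaoui et al. (2021) and Mourrat (2025). The model in Section 3.4 is a variant of incremental message passing. Lemma 5 is in the spirit of pinning lemmas (Raghavendra and Tan, 2012), and (3.2) is a strong data processing inequality proved by transport, as in Polyanskiy and Wu (2016).

### 1.5 Outline and notation

Section 2 states the model and the guarantees. Section 3 proves them, with technical lemmas in Appendix A and the examples in Appendix B.

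The Euclidean norm is $|\cdot|$. On $\mathbb R^N$ we set $(v,v')=\langle v,v'\rangle/N$ and $\|v\|=|v|/\sqrt N$, and $\operatorname{dist}$ refers to $\|\cdot\|$. We write $\mathcal N$ for the standard Gaussian law in any dimension, $\mathrm{KL}$ for relative entropy, and $I$ for mutual information.

For random sequences indexed by $N$, $a\simeq a'$ means $a-a'\to0$ in probability, and $a\lesssim a'$ means $(a-a')_+\to0$ in probability. "W.h.p." means with probability tending to one. A *seed* is fresh independent randomness. Constants $C$ never depend on $N$.

## 2 The policy model and its guarantees

### 2.1 Instances and policies

Fix a nonlinear polynomial $\xi(q)=\sum_{k=1}^{\bar k}c_k^2q^k$.

**Assumption (Sph).** The set $\mathcal Y\subset\mathbb R^N$ is finite, and $\|y\|=1$ for all $y\in\mathcal Y$. We write $\mathcal C=\operatorname{conv}\mathcal Y$.

Every set of binary vectors satisfies (Sph) in the $\pm1$ encoding.

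**Assumption (Gauss).** An instance is a tuple $x=(x^{(k)})_{k\le\bar k}$ of tensors $x^{(k)}\in(\mathbb R^N)^{\otimes k}$, and the random instance $X$ has law $\mathcal N$. The cost is $f^0(y,x)=-H_x(y)/N$, where the *reward* is

$$
H_x(y)=\sum_k c_kN^{-(k-1)/2}\langle x^{(k)},y^{\otimes k}\rangle .
$$

We write $H=H_X$, so that $\mathbb E[H(y)H(y')]=N\xi((y,y'))$.

**Definition (Policy class).** The class $\mathcal H(d,\kappa)$ consists of the policies (1.1) in which $\lambda>0$, the vector $Z\sim\mathcal N$ in $\mathbb R^d$ is independent of $X$, the model $\psi$ is $\kappa\lambda$-Lipschitz for the Euclidean norms, and $\hat y:\mathbb R^d\to\mathcal Y$ is any measurable map.

### 2.2 The risk and two variational quantities

Let $\mathsf{OPT}=\frac1N\mathbb E\max_{\mathcal Y}H$. The misspecification error is

$$
\mathcal E(d,\kappa)=\mathsf{OPT}-\sup_{h\in\mathcal H(d,\kappa)}\tfrac1N\,\mathbb E\,H(h(X)).
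$$

Set $T=\xi'(1)$ and $\chi(z)=\min\{q\ge0:\xi'(q)\ge z\}$ for $z\in[0,T]$. The function $\chi$ is continuous and nondecreasing, with $\chi(0)=0$, $\chi(T)=1$, and $\chi<1$ on $[0,T)$.

Let $F(\theta)=\max_{y\in\mathcal Y}\langle y,\theta\rangle$ be the value of the linear oracle. For a bounded measurable $\gamma:[0,T]\to[0,\infty)$, define

$$
\Phi(z,\theta)=\sup_u\mathbb E\Big[F\Big(\theta+\int_z^T\gamma(w)u_w\,dw+B_T-B_z\Big)-\frac12\int_z^T\gamma(w)|u_w|^2dw\Big],
$$

$$
\mathsf P_{\mathcal Y}(\gamma)=\frac{\Phi(0,0)}N-\frac12\int_0^T\gamma\chi .
$$

Here $B$ is a Brownian motion in $\mathbb R^N$, and $u$ ranges over progressively measurable controls with $\|u\|\le1$. For the cube, this is the zero-temperature Parisi functional in the time variable $z=\xi'(q)$. We do not require $\gamma$ to be monotone.

We call $\mathcal Y$ a *product set* if $\mathcal Y=\mathcal Y_0^n$ and $N=nb$, for a fixed finite set $\mathcal Y_0\subset\{y\in\mathbb R^b:|y|^2=b\}$. Consider martingales $M$ with values in $\operatorname{conv}\mathcal Y_0$, in any filtration for which $B$ is a $b$-dimensional Brownian motion. Put $v(M)=\frac1b\mathbb E\langle M_T,B_T\rangle$ and $s_M(z)=\frac1b\mathbb E|M_z|^2$, and define

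$$
\mathsf A=\sup\{v(M):\ s_M\ge\chi\text{ on }[0,T]\}.
$$

For $\mathcal Y_0=\{-1,1\}$, this is the martingale form of $\mathsf{ALG}$.

### 2.3 Guarantees

**Theorem 1 (No oracle crosses the barrier).** For every $\xi$, $\gamma$, $\kappa$ and $\varepsilon>0$, there is $c>0$ with the following property. Under (Sph) and (Gauss), if $N\ge1/c$ and $d\le cN^2$, then every $h\in\mathcal H(d,\kappa)$ satisfies

$$
\mathbb P\Big[\tfrac1NH(h(X))\ge\mathsf P_{\mathcal Y}(\gamma)+\varepsilon\Big]\le e^{-cN}.
$$

**Theorem 2 (Exact misspecification error).** Let $\mathcal Y$ be a product set and let $N\le d_N=o(N^2)$. Then

$$
\lim_{\kappa\to\infty}\ \limsup_{N\to\infty}\ \big|\mathcal E(d_N,\kappa)-(\mathsf{OPT}-\mathsf A)\big|=0 .
$$

The same holds if only the linear oracle (1.2), with $d=N$, is allowed.

**Corollary 3 (Examples 1 and 2, continued).**

1. In Example 1, as $n\to\infty$ and then $b\to\infty$,
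$$
\frac{\mathsf A}{\mathsf{OPT}}\longrightarrow\int_0^1\sqrt{\xi'(q)/\xi(1)}\,dq<1 .
$$
For $\xi(q)=q^k$ the limit is $2\sqrt k/(k+1)$.
2. In Example 2 with $\xi(q)=q^k$, fixed $\kappa$ and $d=o(N^2)$, every policy earns asymptotically at most a fraction $C_\alpha\sqrt{(\log k)/k}$ of $\mathsf{OPT}$.
3. For $\xi(q)=q^2$, some policy in $\mathcal H(N^2,\kappa)$ earns $\mathsf{OPT}/\sqrt{1+\kappa^{-2}}$. By item 1, Theorems 1 and 2 therefore fail for $d=N^2$.

**Repeated draws and black-box evaluations.** By a union bound, Theorem 1 also applies, with $c/2$ in the exponent, to the best output of $e^{cN/2}$ policies, selected with full knowledge of $X$. This covers drawing many perturbations and keeping the best solution. It also covers any extra stage that passes at most $cN/2$ bits to the model or the oracle, such as adaptive evaluations of $f^0$.

**Scope.** The proof of Theorem 1 allows oracles with values in $\mathcal C$. The constant $c$ comes from a compactness argument and is not explicit. We do not claim that $\inf_\gamma\mathsf P_{\mathcal Y}(\gamma)$ is attained by a policy on non-product sets. Pipelines that feed a whole oracle output into a second model are not covered.

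## 3 Main results

The proof of Theorem 1 has two steps. We first replace the output of the oracle by a point of $\mathcal C$ with the same reward, which can be nearly recovered, up to $o(N)$ bits, from a noisy copy of the instance. We then bound the reward of any such point.

### 3.1 Standard tools and short lists

All objects are sequences indexed by $N$, and we pass to subsequences freely. We use the following facts.

- **(F1)** $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$. In particular, $\mu(A)\log(1/\nu(A))\le\mathrm{KL}(\mu\|\nu)+\log2$.
- **(F2)** Any law $\mu$ can be coupled with $\mathcal N$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N)$ (Talagrand, 1996). The squared norm of its mean obeys the same bound.
- **(F3)** If $U=\sqrt s\,a+g$ with $a$ bounded and $g\sim\mathcal N$ independent, then $I(a;U)\ge\frac s2\mathbb E|a-\mathbb E[a|U]|^2$. Indeed $dI/ds$ is half the minimum mean squared error, which decreases in $s$ (Guo, Shamai and Verdú, 2005).
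- **(F4)** The supremum of a Gaussian process with variances at most $\sigma^2$ exceeds its mean by $a$ with probability at most $e^{-a^2/2\sigma^2}$. Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Borell–TIS and Sudakov–Fernique; Adler and Taylor, 2007).
- **(F5)** With probability at least $1-e^{-N}$, we have $\|\nabla H\|\le C$ and $\|\nabla^2H\|_{\rm op}\le C$ on $\{\|m\|\le3\}$. The supremum of $|H|/N$ on this ball is bounded in $L^2$. Both follow from the usual net bound on injective norms of Gaussian tensors.

A vector is *nearly Gaussian* if its law has relative entropy $o(N)$ with respect to $\mathcal N$. By (F1), the event in (F5) holds w.h.p. for a nearly Gaussian instance.

We write $(X^u)_{u\ge0}$ for the Ornstein–Uhlenbeck process started at $X$ and driven by a seed. Its kernel $K_u(x,\cdot)$ is the law of $e^{-u}x+\sqrt{1-e^{-2u}}\,g$ with $g\sim\mathcal N$.

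**Definition (Short list).** A *short list over* a random element $W$ is a measurable map $W\mapsto\mathcal L(W)$ to tuples of $e^{o(N)}$ points of $\mathbb R^N$. A random vector is *$W$-listed* if it almost surely belongs to such a list. Its index in the list has entropy $o(N)$.

**Lemma 4 (Sampling).** Let $\mu_W$ be a kernel such that $\mathbb E\,\mathrm{KL}(\operatorname{law}(W'|W)\,\|\,\mu_W)=o(N)$, and let $f\ge0$. There exist $\beta\to\infty$ with $\beta=o(N)$, and a threshold $\varrho(W)$, such that

$$
\mu_W\{f(W,\cdot)\le\varrho(W)\}\ge e^{-\beta}
\qquad\text{and}\qquad f(W,W')\ge\varrho(W)\ \text{ w.h.p.}
$$

*Proof.* Choose $\beta=o(N)$ much larger than one plus the expected relative entropy. Let $\varrho$ be the smallest threshold satisfying the first property. Then $\mu_W\{f<\varrho\}\le e^{-\beta}$, and (F1) gives the second. ∎

**Lemma 5 (Projection on lists).** Let $y\in\mathcal C$ and $W$ be random. Along a subsequence, there is a $W$-listed vector $m=\pi(y|W)\in\mathcal C$, with index determined by $(y,W)$, that has the following property. If $I(y;W'|W)=o(N)$ and $v$ is $(W,W')$-listed, then $\|y-m\|\lesssim\|y-v\|$. If moreover $\|v\|\le C$, then $(y-m,v)\simeq0$.

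*Proof.* Let $\ell_N(\alpha)$ be the infimum of $\mathbb E\operatorname{dist}(y,\mathcal L(W))^2$ over lists of size at most $e^{\alpha N}$. Along a subsequence, $\ell_N(1/i)$ converges for every integer $i$, and these limits increase to some $\ell_*$.

Letting $\alpha\to0$ slowly gives a short list $\mathcal L$ whose error tends to $\ell_*$. Projecting its points on $\mathcal C$ does not increase the error. Let $m$ be its point nearest to $y$.

Every short list has error at least $\ell_*-o(1)$, even if it also depends on a seed. Applying this to $\mathcal L\cup\mathcal L'$ gives

$$
\|y-m\|\lesssim\operatorname{dist}(y,\mathcal L')\quad\text{for every short list }\mathcal L'\text{ over }(W,\text{seed}). \tag{3.1}
$$

Now let $v\in\mathcal L''(W,W')$. Apply Lemma 4 with conditioning variable $(W,y)$, kernel $\operatorname{law}(W'|W)$, and function $\operatorname{dist}(y,\mathcal L''(W,\cdot))$. Draw $\lceil e^{2\beta}\rceil$ independent samples $W'_i$ from this kernel. The union of the lists $\mathcal L''(W,W_i')$ is short, and w.h.p. it is within $\|y-v\|$ of $y$. So (3.1) gives the first claim.

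For the second, apply the first to $m\pm\alpha v$. This gives $|(y-m,v)|\lesssim\alpha C^2/2$ for every fixed $\alpha>0$. ∎

### 3.2 Elimination of the oracle

Suppose that a solution is computed from a summary $W$ of the instance. If its unlisted part earned reward, resampling would produce many orthogonal directions that all earn reward. That would require more information than $W$ holds.

**Lemma 6 (No reward outside the list).** Let $X$ be nearly Gaussian and $y\in\mathcal C$. Suppose that

$$
\mathcal K:=\mathbb E\,\mathrm{KL}(\operatorname{law}(X|W)\,\|\,\mathcal N)=o(N^2),\qquad I(X;y|W)=o(N).
$$

Then $m=\pi(y|W)$ satisfies $H(m)/N\simeq H(y)/N$.

*Proof.* Choose an integer $\ell=o(N)$ with $\mathcal K=o(\ell N)$. Let $S$ be the index of $m$. Using a seed, draw $y_1,\dots,y_\ell$ independently from the law of $y$ given $(X,W,S)$, and put $\Delta_i=y_i-m$.

The span of $m,\Delta_1,\dots,\Delta_\ell$ has dimension $o(N)$, so its unit ball has an $o(1)$-net of size $e^{o(N)}$. The union of these nets over the values of $S$ is a short list over $(W,X,\text{seed})$. By Lemma 5, the projection of $y-m$ on this span has norm $\simeq0$.

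Let $\Delta_i'$ be the component of $\Delta_i$ orthogonal to $m,\Delta_1,\dots,\Delta_{i-1}$. Since $y,y_1,\dots,y_\ell$ are exchangeable given $(X,W,S)$, we get $\max_i\mathbb E\|\Delta_i-\Delta_i'\|\to0$.

For deterministic orthogonal vectors $m,\Delta_1',\dots,\Delta_\ell'$, the variables $D_i=H(m+\Delta_i')-H(m)$ are, under $\mathcal N$, independent centered Gaussians of variance at most $CN$. Apply (F1) to $\sum_iD_i^2/(4CN)$, conditionally on $(W,S,y_1,\dots,y_\ell)$:

$$
\frac1{4CN}\sum_i\mathbb ED_i^2\le\mathcal K+I(X;S,y_1,\dots,y_\ell\,|\,W)+\ell .
$$

By conditional independence of the $y_i$, the mutual information is at most $o(N)+\ell\,I(X;y|W,S)$. Since $S$ is a function of $(y,W)$, we have $I(X;y|W,S)\le I(X;y|W)=o(N)$.

Hence $\frac1\ell\sum_i\mathbb ED_i^2=o(N^2)$. By (F5), $(H(y_i)-H(m))/N\simeq0$ for a uniformly random $i$. Finally, $(X,m,y_i)$ has the law of $(X,m,y)$. ∎

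**Theorem 7 (Oracle elimination).** Fix $\kappa\ge1$ and an integer $J\ge1$, and set $t=1/(16J\kappa^2)$. Let $y$ be the output of a policy in $\mathcal H(d,\kappa)$ with $d=o(N^2)$. Let $\mathbb Q$ be $\mathbb P$ conditioned on an event determined by $(X,Z)$, of probability $e^{-o(N)}$.

Along a subsequence, there are a variable $\omega$, independent of $X$ under $\mathbb P$, a random vector $m\in\mathcal C$, and a short list $\mathcal L$ such that, under $\mathbb Q$,

$$
\frac{H(m)}N\simeq\frac{H(y)}N,\qquad
\mathbb E\operatorname{dist}\big(m,\mathcal L(X^t,\omega)\big)^2\le\frac2J+o(1).
$$

The noise driving $X^t$ is independent of $(X,m,\omega)$.

*Proof.* Rescale so that $\lambda=1$. Add the perturbation in stages, using independent $Z_j\sim\mathcal N$:

$$
\Theta_J=\psi(X)+\frac{Z_J}{\sqrt2},\qquad
\Theta_{j-1}=\Theta_j+\frac{Z_{j-1}}{\sqrt{2J}},\qquad y=\hat y(\Theta_0).
$$

We work under $\mathbb Q$ unless stated otherwise. Since $\mathrm{KL}(\mathbb Q\|\mathbb P)=o(N)$, a conditional mutual information that vanishes under $\mathbb P$ is $o(N)$ under $\mathbb Q$. Let $m_j=\pi(y|\Theta_j)$.

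*Step 1: every $m_j$ has the reward of $y$.* We check the hypotheses of Lemma 6. The instance is nearly Gaussian, and $I(X;y|\Theta_j)=o(N)$.

Let $\bar\psi=\mathbb E_{\mathbb P}\psi(X)$, and let $\sigma_j^2\in[\frac12,1]$ be the noise variance in $\Theta_j$. Comparing the law of $(X,\Theta_j)$ with the product of $\mathcal N$ and the Gaussian law of mean $\bar\psi$ and covariance $\sigma_j^2\,\mathrm{Id}$ gives

$$
\mathbb E\,\mathrm{KL}(\operatorname{law}(X|\Theta_j)\,\|\,\mathcal N)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\mathbb E|\Theta_j-\bar\psi|^2 .
$$

Under $\mathbb P$, the last expectation is at most $(1+\kappa^2)d$ by the Gaussian Poincaré inequality. Since $\Theta_j$ is a Lipschitz function of the underlying Gaussian vector, (F2) bounds it under $\mathbb Q$ by $2(1+\kappa^2)d+o(N)=o(N^2)$. Lemma 6 gives $H(m_j)/N\simeq H(y)/N$.

*Step 2: two consecutive projections are close.* We have $I(y;\Theta_j|\Theta_{j-1})=o(N)$, so Lemma 5 gives $(y-m_{j-1},\,m_{j-1}-m_j)\simeq0$. Hence

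$$
\|y-m_j\|^2\simeq\|y-m_{j-1}\|^2+\|m_j-m_{j-1}\|^2 .
$$

As $\|y-m_J\|\lesssim1$, some $j\in\{1,\dots,J\}$ satisfies $\mathbb E\|m_j-m_{j-1}\|^2\le1/J+o(1)$. Fix this $j$, and set $m=m_j$ and $\omega=\Theta_j-\psi(X)$.

*Step 3: the perturbation contracts information.* Write $X=e^{-t}X^t+\sqrt{1-e^{-2t}}\,g$, and put $W=(X^t,\omega)$ and $Z'=Z_{j-1}$. Under $\mathbb P$, the variables $W,g,Z'$ are independent, and $g,Z'$ are standard. Given $W$,

$$
\tilde\Theta:=\sqrt{2J}\,\Theta_{j-1}=\phi(g)+Z',
$$

where $\phi$ has squared Lipschitz constant at most $2J\kappa^2\cdot2t=\frac14$. We claim that every law $R$ of $(g,Z')$ satisfies

$$
\mathrm{KL}(R_{\tilde\Theta}\,\|\,\mathbb P_{\tilde\Theta|W})\le\tfrac12\mathrm{KL}(R_g\|\mathcal N)+2\,\mathbb E_R\,\mathrm{KL}(R_{Z'|g}\|\mathcal N). \tag{3.2}
$$

To see this, couple $g\sim R_g$ with $\bar g\sim\mathcal N$ by (F2), draw $Z'$ from $R_{Z'|g}$, and set $a=\phi(g)-\phi(\bar g)$. By joint convexity of relative entropy, the left side is at most

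$$
\mathbb E\Big[\mathrm{KL}(R_{Z'|g}\|\mathcal N)+\langle a,\mathbb E_R[Z'|g]\rangle+\tfrac12|a|^2\Big]
\le\mathbb E\Big[2\,\mathrm{KL}(R_{Z'|g}\|\mathcal N)+|a|^2\Big].
$$

Here we bounded the conditional mean by (F2). Since $\mathbb E|a|^2\le\frac12\mathrm{KL}(R_g\|\mathcal N)$, this proves (3.2).

*Step 4: a weak observation locates $m$.* Let $U=\sqrt s\,m+g'$ with a standard Gaussian seed $g'$, and put $\mathcal I=I(m;U|W)\le sN/2$.

Data processing gives $I(U;g|W)\le\mathcal I$. Also $I(U;Z'|g,W)=o(N)$, because $m$ is determined by $(g,W)$ and its index. Apply (3.2) to the law of $(g,Z')$ given $(U,W)$, and average:

$$
I(U;\tilde\Theta|W)\le\tfrac12\mathcal I+o(N).
$$

On the other hand, $m_{j-1}$ is determined by $\tilde\Theta$ and an index of entropy $o(N)$. The chain rule, with the comparison of $U$ to $\sqrt s\,m_{j-1}+g'$, gives

$$
\mathcal I\le I(U;\tilde\Theta|W)+o(N)+\tfrac s2\,\mathbb E|m-m_{j-1}|^2 .
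$$

Hence $\mathcal I\le sN(1/J+o(1))+o(N)$, with error terms that do not depend on $s$. Let $s\to0$ slowly. By (F3),

$$
\mathbb E\|m-\mathbb E[m|U,W]\|^2\le2/J+o(1).
$$

Since $\mathcal I=o(N)$, Lemma 5 with $W'=U$ shows that $\pi(m|W)$ obeys the same bound. Its list is the required $\mathcal L$. ∎

### 3.3 Reward control for robust lists

Fix $\gamma$. For $z\le z'$, $\Gamma=\int_z^{z'}\gamma$ and $\|m\|\le1$, we have

$$
\Phi(z,\theta)\ge\mathbb E\,\Phi\big(z',\theta+\Gamma m+\sqrt{z'-z}\,g\big)-\tfrac12\Gamma|m|^2, \tag{3.3}
$$

$$
\Phi(z,\theta)\ge F(\theta)+\frac N2\int_z^T\gamma. \tag{3.4}
$$

For (3.3), use the control $m$ on $[z,z']$ and a nearly optimal control afterwards. For (3.4), use a constant control in $\mathcal Y$.

The definition also shows that $\Phi/N$ is $1$-Lipschitz in $\theta$ for $\|\cdot\|$, and $\frac12$-Hölder in $z$, uniformly in $N$ and $\mathcal Y$. Define the potential

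$$
V_R(z,m)=\min_{\|\theta\|\le R}\big\{\Phi(z,\theta)/N-(\theta,m)\big\}.
$$

The next two statements are proved in Appendix A.

**Lemma 8 (Transfer).** Fix $0<u<u'$ and let $y\in\mathcal C$. Suppose that $\mathbb E\,\mathrm{KL}(\operatorname{law}(\tilde X|X,y)\,\|\,K_{u'}(X,\cdot))=o(N)$. Then every short list $\mathcal L$ satisfies

$$
\|y-\pi(y|X^u)\|\lesssim\operatorname{dist}(y,\mathcal L(\tilde X)).
$$

**Proposition 9 (One step).** Fix $0\le p<p'\le1$ and $R\ge0$, and set $R'=R+T\|\gamma\|_\infty+2\sqrt T$. Let $(G,G')$ have relative entropy $o(N)$ with respect to a Brownian motion in instance space observed at times $(p,p')$.

Let $m,m'\in\mathcal C$ with $m$ being $G$-listed. Suppose that $(m'-m,v)\simeq0$ for every $(G,\text{seed})$-listed $v$ with $\|v\|\le C$. Put $z=p\,\xi'(\|m\|^2)$ and $z'=p'\xi'(\|m'\|^2)$. Then

$$
\frac{H_{G'}(m')}N+V_{R'}(z',m')\ \lesssim\ \frac{H_G(m)}N+V_R(z,m)-\frac{\|m\|^2}2\int_z^{z'}\gamma .
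$$

**Theorem 10.** Let $X$ be nearly Gaussian, let $y\in\mathcal C$, and fix $t,\delta>0$. Suppose that, for a short list $\mathcal L$ and numbers $E_N$, the event

$$
\mathcal A=\{H(y)\ge NE_N,\ \operatorname{dist}(y,\mathcal L(X^t))\le\delta\}
$$

has probability at least $\frac12$. Then $E_N\le\mathsf P_{\mathcal Y}(\gamma)+5T\|\gamma\|_\infty\delta+o(1)$.

*Proof. Step 1: the projections of $y$ have no large jump.* Denote by $\bar X$ the noisy copy appearing in $\mathcal A$. Let $S$ consist of $\mathbf 1_{\mathcal A}$ and the index of the point of $\mathcal L(\bar X)$ nearest to $y$. Draw a conditionally independent copy $(X',y')$ of $(X,y)$ given $(\bar X,S)$. On $\mathcal A$, we have $\|y-y'\|\le2\delta$.

Start fresh Ornstein–Uhlenbeck processes at $X$ and $X'$. Put $e(u)=\|y-\pi(y|X^u)\|$, and define $e'(u)$ likewise.

Given $(X',y')$, the variable $\bar X$ has law $K_t(X',\cdot)$. Given also $\bar X$, the variable $X$ has law $\operatorname{law}(X|\bar X,S)$. By reversibility of $K_t$, the expected relative entropy of this law with respect to $K_t(\bar X,\cdot)$ is at most $\mathrm{KL}(\operatorname{law}(X)\|\mathcal N)$ plus the entropy of $S$. Data processing then gives

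$$
\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X^u|X',y')\,\|\,K_{u+2t}(X',\cdot)\big)=o(N).
$$

Lemma 8 yields $e'(u+t)\lesssim e(u)+\|y-y'\|$. Exchanging the two copies yields $e(u+2t)\lesssim e'(u+t)+\|y-y'\|$. Lemma 8 also applies with $\tilde X=\bar X$. Thus, on $\mathcal A$ and for every fixed $u>0$,

$$
e(t/2)\lesssim\delta,\qquad e(u+2t)\lesssim e(u)+4\delta. \tag{3.5}
$$

*Step 2: a chain of small orthogonal increments.* Set $u_r=0$ and $u_j=t/2+2t(r-1-j)$ for $1\le j<r$. Put $p_j=e^{-2u_j}$ and $G_j=\sqrt{p_j}\,X^{u_j}$, with $p_0=0$ and $G_0=0$. Choose the integer $r\ge2$ so that $p_1\le\delta$. The law of $(G_j)$ has relative entropy $o(N)$ with respect to Brownian motion at the times $p_j$.

Let $m_j=\pi(y|G_j)$ for $j<r$, and $m_r=y$. Put $q_j=\|m_j\|^2$ and $z_j=p_j\xi'(q_j)$.

The variable $G_j$ is conditionally independent of $y$ given $G_{j+1}$. By Lemma 5, both $y-m_j$ and $y-m_{j+1}$ are therefore asymptotically orthogonal to every bounded $(G_j,\text{seed})$-listed vector. So Proposition 9 applies to each pair $(m_j,m_{j+1})$.

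The same orthogonality gives $q_j\lesssim q_{j+1}$ and $q_j\simeq\|y\|^2-\|y-m_j\|^2$. Since $e(u)\lesssim1$, (3.5) gives $q_{j+1}-q_j\lesssim8\delta$ on $\mathcal A$ for all $j\ge1$.

*Step 3: summation.* Sum Proposition 9 over $j$, starting from $R=0$. The initial potential is $\Phi(0,0)/N$, and (3.4) bounds the final one from below. We obtain

$$
\frac{H(y)}N\lesssim\frac{\Phi(0,0)}N-\frac12\sum_{j<r}q_j\int_{z_j}^{z_{j+1}}\gamma-\frac12\int_{z_r}^T\gamma .
$$

On $[z_j,z_{j+1}]$ we have $\chi\le q_{j+1}$, because $z_{j+1}\le\xi'(q_{j+1})$. Also $z_1\le\delta T$. On $\mathcal A$, the right side is therefore $\lesssim\mathsf P_{\mathcal Y}(\gamma)+\frac12\|\gamma\|_\infty(\delta T+8\delta T)$. ∎

**Proof of Theorem 1.** We may assume $\kappa\ge1$. If the theorem fails, there is a sequence of examples with $d=o(N^2)$ in which the stated event has probability $e^{-o(N)}$. Condition on this event and apply Theorem 7. Choose $J$ so large that $\delta=5/\sqrt J$ satisfies $5T\|\gamma\|_\infty\delta<\varepsilon/2$.

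With $\mathbb Q$-probability at least $23/25-o(1)$,

$$
H(m)/N\ge\mathsf P_{\mathcal Y}(\gamma)+\varepsilon/2
\qquad\text{and}\qquad\operatorname{dist}(m,\mathcal L(X^t,\omega))\le\delta .
$$

Moreover $\mathbb E_{\mathbb Q}\mathrm{KL}(\mathbb Q_{X|\omega}\|\mathcal N)\le\mathrm{KL}(\mathbb Q\|\mathbb P)=o(N)$. By Markov's inequality, we can fix a value of $\omega$ given which $X$ is nearly Gaussian and the displayed event has probability at least $\frac12$. This contradicts Theorem 10 applied to $m$. ∎

### 3.4 The case of product feasible sets

We prove Theorem 2. Both directions use the following *repair* of a martingale $M$, with a small parameter $\alpha>0$.

With probability $\alpha$, stay at a fixed point of $\mathcal Y_0$. Otherwise follow $M$ until time $T'=T-\alpha$, jump to a random point of $\mathcal Y_0$ with mean $M_{T'}$, and stay there. The repaired martingale $\tilde M$ has $v(\tilde M)\ge v(M)-C\sqrt\alpha$, and $s_{\tilde M}=1$ on $[T',T]$. If $s_M\ge\chi-\eta$, then

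$$
s_{\tilde M}\ge\chi+\alpha(1-\chi(T'))-\eta\quad\text{on }[0,T']. \tag{3.6}
$$

**No policy exceeds $\mathsf A$.** Given a control $u$ in the definition of $\Phi(0,0)$, let $y$ attain the terminal maximum, and let $M_z$ be its conditional expectation at time $z$. Since $\langle M,u\rangle-\frac12|u|^2\le\frac12|M|^2$, averaging over the $n$ blocks gives

$$
\mathsf P_{\mathcal Y}(\gamma)\le\mathsf P^*(\gamma):=\sup_M\Big\{v(M)+\frac12\int_0^T\gamma\,(s_M-\chi)\Big\}.
$$

The pairs $(v(M),s_M)$ form a convex set, by mixing at time $0$. The set $\{0\le\gamma\le\Lambda\}$ is convex and weakly compact in $L^2$. The minimax theorem gives

$$
\inf_{0\le\gamma\le\Lambda}\mathsf P^*(\gamma)=\sup_M\Big\{v(M)-\frac\Lambda2\int_0^T(\chi-s_M)_+\Big\}.
$$

This supremum is nonnegative and $v\le\sqrt T$, so near-maximizers satisfy $\int(\chi-s_M)_+=O(1/\Lambda)$. As $s_M$ is nondecreasing and $\chi$ is continuous with $\chi(0)=0$, it follows that $\sup(\chi-s_M)_+\to0$ as $\Lambda\to\infty$.

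By (3.6), their repairs are eventually feasible. Hence $\inf_\gamma\mathsf P^*(\gamma)\le\mathsf A$. Theorem 1 and (F5) now bound $\frac1N\mathbb EH(h(X))$ by $\mathsf A+o(1)$, uniformly over $\mathcal H(d_N,\kappa)$.

**The linear oracle attains $\mathsf A$.** Fix $\varepsilon>0$.

*Step 1: a discrete martingale.* Repair a nearly optimal feasible martingale. By (3.6), there is a grid $0=z_0<\dots<z_r=T'$ with $s_{\tilde M}(z_j)>\chi(z_{j+1})$ for $j<r$. Brownian increments are independent of the past, so we can realize each $\tilde M_{z_j}$ as a function of $B_{z_1},\dots,B_{z_j}$ and one finite-dimensional seed $\sigma$.

Approximate $\tilde M_{T'}$ in $L^2$ by a Lipschitz function $M_r$ of $(\sigma,B_{z_1},\dots,B_{z_r})$ with values in $\operatorname{conv}\mathcal Y_0$. Put

$$
M_j=\mathbb E[M_r\,|\,\sigma,B_{z_1},\dots,B_{z_j}],\qquad q_j=\tfrac1b\mathbb E|M_j|^2,\qquad\tau_j=\xi'(q_j).
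$$

For a good enough approximation, Jensen's inequality gives $q_j>\chi(z_{j+1})$. Thus $q_0>0$, and $M_{j+1}$ is a bounded Lipschitz function of $\sigma$ and finitely many values of $B$ on $[0,\tau_j]$. We may also arrange that $\frac1b\mathbb E\langle M_r,B_T\rangle\ge\mathsf A-\varepsilon$ and that $M_r$ is within $\varepsilon$ of $\mathcal Y_0$ in $L^2$. After deleting repeated terms, the $q_j$ increase strictly.

*Step 2: the model.* We build points $m_j\in\mathbb R^N$ and a process $\mathbf B$ in $\mathbb R^N$. Write $\mathbf M_j$ for $M_j$ applied to each block of $\mathbf B$, with an independent seed per block. Let $m_0$ be $\mathbf M_0$ rescaled so that $\|m_0\|^2=q_0$.

Given $m_0,\dots,m_j$, let $\Pi_j$ project on the orthogonal complement of their span. With a seed $g_j\sim\mathcal N$, and the conventions $\tau_{-1}=0$ and $\nabla H(m_{-1})=0$, set

$$
\mathbf B_{\tau_j}-\mathbf B_{\tau_{j-1}}=\Pi_j\big(\nabla H(m_j)-\nabla H(m_{j-1})\big)+\sqrt{\tau_j-\tau_{j-1}}\,(1-\Pi_j)g_j .
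$$

Fill in this interval with an independent Brownian bridge. Let $\Delta_j=m_{j+1}-m_j$ be $\Pi_j(\mathbf M_{j+1}-\mathbf M_j)$, rescaled so that $\|\Delta_j\|^2=q_{j+1}-q_j$. If a vector to be rescaled vanishes, use any admissible direction.

*Step 3: its reward.* Condition on the seeds used so far and on the values of $H$ and $\nabla H$ on the span of $m_0,\dots,m_j$. These are adaptively chosen linear observations of $X$, and they determine $\Delta_j$. Consider

$$
H(m_{j+1})-H(m_j)-\langle\nabla H(m_j),\Delta_j\rangle
\qquad\text{and}\qquad
\Pi_{j+1}\big(\nabla H(m_{j+1})-\nabla H(m_j)\big).
$$

For fixed points $m_i$, the covariances of these quantities with $H(w)$ vanish to second order when $w$ is in that span. Both are therefore conditionally centered Gaussians, and the second has covariance $(\tau_{j+1}-\tau_j)\Pi_{j+1}$.

So $\mathbf B$ is a Brownian motion independent of the block seeds. The law of large numbers and the orthogonality of martingale increments give $\|m_j-\mathbf M_j\|\simeq0$, by induction on $j$. Since $\Pi_j\mathbf B_{\tau_j}=\Pi_j\nabla H(m_j)$,

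$$
\frac{\mathbb EH(m_r)}N=\sum_j\mathbb E(\mathbf B_{\tau_j},\Delta_j)\longrightarrow\frac1b\sum_j\mathbb E\langle B_{\tau_j},M_{j+1}-M_j\rangle=\frac1b\mathbb E\langle B_T,M_r\rangle .
$$

*Step 4: regularity and rounding.* W.h.p., (F5) holds, $\|g_j\|\le2$ for all $j$, and each rescaled vector initially has at least half its target norm. For fixed seeds, every operation above is $C$-Lipschitz in $x$ on this set. Indeed,

$$
|\nabla H_x(m)-\nabla H_{x'}(m')|\le C|x-x'|+C|m-m'|,
$$

and $\Pi_j$ is $C/\sqrt N$-Lipschitz in operator norm while acting on vectors of length $O(\sqrt N)$.

Extend $x\mapsto m_r$ by Kirszbraun's theorem, project on $\{\|m\|\le1\}$, and let $\psi=\lambda\Lambda m_r$ with $\Lambda=1/\varepsilon$. By (Sph), the oracle (1.2) returns the point of $\mathcal Y$ nearest to $m_r+Z/\Lambda$. This point is within $\operatorname{dist}(m_r,\mathcal Y)+2\|Z\|/\Lambda$ of $m_r$.

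By (F5), the expected reward divided by $N$ is at least $\mathsf A-C_\xi\varepsilon-o(1)$. Some value of the seeds does at least as well, and its ratio $\kappa$ does not depend on $N$. This proves Theorem 2. ∎

# Supplementary Materials

## A Technical lemmas

**Proof of Lemma 8.** Condition on $(X,y)$. Lemma 4 gives $\beta$ and $\varrho$ such that $\operatorname{dist}(y,\mathcal L(\tilde X))\ge\varrho$ w.h.p., while the set $A=\{x:\operatorname{dist}(y,\mathcal L(x))\le\varrho\}$ satisfies $K_{u'}(X,A)\ge e^{-\beta}$.

Put $\varphi(x)=\sqrt{-\log K_{u'-u}(x,A)}$. The gradient of $\varphi^2$ is a constant multiple of the mean of a standard Gaussian conditioned on an event of probability $e^{-\varphi^2}$. By (F2), its norm is at most $C\varphi$. So $\varphi$ is $C$-Lipschitz.

Since $\mathbb E[e^{-\varphi(X^u)^2}|X,y]\ge e^{-\beta}$, we have $\varphi(X^u)^2\le\beta+1$ with conditional probability at least $e^{-\beta}/2$. Gaussian concentration then gives $\varphi(X^u)^2\le C\beta$ w.h.p.

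Draw $\lceil e^{(C+1)\beta}\rceil$ independent samples from $K_{u'-u}(X^u,\cdot)$. W.h.p. one of them lies in $A$. The union of their lists is a short list over $(X^u,\text{seed})$, and (3.1) concludes the proof. ∎

**Proof of Proposition 9.** For $\|m\|\le1$, $\|m+\Delta\|\le1$ and $\|\theta\|\le R$, let $z,z'$ be as in the statement with $m'=m+\Delta$, and let $\Gamma=\int_z^{z'}\gamma$. Define

$$
\Xi(\Delta)=H_{G'}(m+\Delta)-H_G(m)-\langle\nabla H_G(m),\Delta\rangle,
$$

$$
D(m,\theta,\Delta)=\frac{\Xi(\Delta)}N+(\theta,m+\Delta)+V_{R'}(z',m+\Delta)-\frac{\Phi(z,\theta)}N+\frac\Gamma2\|m\|^2 .
$$

In Steps 1 and 2, the pair $(G,G')$ is exactly Brownian.

*Step 1: a fixed base point.* Fix $m$, $\theta$ and $\rho$. Put $q=\|m\|^2$, and let $\Delta$ range over $\{\Delta\perp m,\ \|\Delta\|^2=\rho\}$. On this set, $\Xi$ has covariance $N\zeta((\Delta,\Delta'))$, where

$$
\zeta(a)=p'\xi(q+a)-p\,\xi(q)-p\,\xi'(q)a .
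$$

This polynomial has nonnegative coefficients, and $\zeta'(\rho)=z'-z$. Hence

$$
\mathbb E(\Xi(\Delta)-\Xi(\Delta'))^2\le(z'-z)|\Delta-\Delta'|^2 .
$$

By (F4), replacing $\Xi(\Delta)$ by $\sqrt{z'-z}\,\langle g,\Delta\rangle$ can only increase $\mathbb E\sup_\Delta D$.

When $\|g\|\le2$, the direction $\theta'=\theta+\Gamma m+\sqrt{z'-z}\,g$ is admissible in $V_{R'}$. With this choice all terms in $\Delta$ cancel, leaving the upper bound

$$
\frac{\Phi(z',\theta')-\Phi(z,\theta)}N-\frac\Gamma2\|m\|^2-\sqrt{z'-z}\,(g,m).
$$

Its expectation is nonpositive by (3.3). The event $\|g\|>2$ contributes $o(1)$, because all terms are $O(1+\|g\|)$. So $\mathbb E\sup_\Delta D\le o(1)$, uniformly in $m,\theta,\rho$.

*Step 2: all base points at once.* Let $G'_1,\dots,G'_\ell$ be conditionally independent copies of $G'$ given $G$, with associated $\Xi_i$ and $D_i$. Put $\eta=1/\ell$. We claim that, for every $\varepsilon>0$ and every large fixed $\ell$, with probability $1-e^{-\Omega(N)}$,

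$$
\frac1\ell\sum_iD_i(m,\theta,\Delta_i)\le\varepsilon
\quad\text{whenever }|(m,\Delta_i)|\le\eta\text{ and }|(\Delta_i,\Delta_{i'})|\le\eta\text{ for all }i\ne i'. \tag{A.1}
$$

Move $m$ and $\theta$ to $\eta$-nets, taking $m=0$ if $\|m\|\le\sqrt\eta$. Project each $\Delta_i$ orthogonally to the new $m$, which moves it by $O(\sqrt\eta)$. Then shrink it, as little as possible, so that its norm is a multiple of $\eta$ and $\|m+\Delta_i\|\le1$.

The total displacement is $O(\eta^{1/4})$, and the mutual overlaps remain $O(\sqrt\eta)$. On the event (F5) for $G$ and all $G_i'$, each $D_i$ has a modulus of continuity independent of $N$. It therefore suffices to prove the bound $\varepsilon/2$ for the rounded configurations.

Fix a net point $(m,\theta)$. By Step 1, and by (F4) to handle the finitely many norms, the supremum of the average has expectation at most $o(1)$. For $i\ne i'$ and $a=(\Delta_i,\Delta_{i'})$, the covariance of $\Xi_i(\Delta_i)$ and $\Xi_{i'}(\Delta_{i'})$ is

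$$
Np\,[\xi(q+a)-\xi(q)-\xi'(q)a]=O(N\eta).
$$

The average thus has variance at most $C/(\ell N)$, with $C$ independent of $\ell$. By (F4), its supremum exceeds $\varepsilon/2$ with probability at most $e^{-\varepsilon^2\ell N/C}$. There are at most $(C\ell)^{2N}$ net points, so a union bound proves (A.1) for large $\ell$.

*Step 3: replicas of the actual step.* Suppose that, along a subsequence, the inequality of the proposition fails by $3\varepsilon$ with probability at least $\varepsilon$. Let $\theta$ attain $V_R(z,m)$. Draw $\ell$ conditionally independent copies $(G'_i,m'_i)$ of $(G',m')$ given $G$ and the index of $m$, and put $\Delta_i=m_i'-m$. By Jensen's inequality, all copies fail with probability at least $\varepsilon^\ell$.

From the viewpoint of one copy, $m$ and the increments of the other copies are $(G,\text{seed})$-listed. Hence $(m,\Delta_i)\simeq0$ and $(\Delta_i,\Delta_{i'})\simeq0$ for $i\ne i'$. In particular, $\|\frac1\ell\sum_i\Delta_i\|\lesssim2/\sqrt\ell$.

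The index of $m$ has entropy $o(N)$ and $\ell$ is fixed. By the chain rule, $(G,G_1',\dots,G_\ell')$ has relative entropy $o(N)$ with respect to the law in Step 2. By (F1), both (A.1) and (F5) hold w.h.p.

The amount by which copy $i$ fails equals

$$
D_i(m,\theta,\Delta_i)+(\nabla H_G(m)-\theta,\Delta_i).
$$

Its average over $i$ is therefore $\lesssim\varepsilon+C/\sqrt\ell$. For large $\ell$, this is a contradiction. ∎

## B Misspecification error in the examples

**Proof of Corollary 3, item 1.** Let $\mu_b=\mathbb E\max_{i\le b}g_i\sim\sqrt{2\log b}$. Overlaps $a$ between solutions lie in $[0,1]$, where $\xi(1)-\xi(a)\ge\xi(1)(1-a)$. Comparison with $\sqrt{\xi(1)}\langle g,y\rangle$ by (F4), and the usual bound on the maximum of $b^n$ Gaussians, give

$$
\sqrt{\xi(1)/b}\ \mu_b\le\mathsf{OPT}\le\sqrt{2\xi(1)(\log b)/b}.
$$

Let $\tau$ have distribution function $\chi$, so that $\mathbb E\sqrt\tau=\int_0^1\sqrt{\xi'}$. It remains to show that $\sqrt b\,\mathsf A\sim\sqrt{2\log b}\ \mathbb E\sqrt\tau$.

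A feasible martingale ends at $\sqrt b\,e_\iota$ for a random label $\iota$. Write it as $\sqrt b\,\nu_z$, where $\nu_z$ is the conditional law of $\iota$ at time $z$. The constraint reads $\mathbb E|\nu_z|^2\ge\chi(z)$, and the value is $b^{-1/2}\mathbb EB_T^\iota$.

For the lower bound, draw $\tau$ at time $0$ and let $\iota$ maximize $B^i_\tau$. Then $\mathbb E|\nu_z|^2\ge\mathbb P[\tau\le z]=\chi(z)$ and $\mathbb EB_T^\iota=\mu_b\,\mathbb E\sqrt\tau$.

For the upper bound, fix a time grid of mesh at most $\varepsilon$ containing $0$ and $T$. Let $\tau_i$ be the first grid time with $\nu^i_z\ge\varepsilon$, or $T$ if there is none. Doob's inequality gives $\sum_i\mathbb P[\tau_i<T]\le1/\varepsilon$. Hence

$$
\mathbb E[B^\iota_T-B^\iota_{\tau_\iota}]\le\sum_i\mathbb E|B_T^i-B^i_{\tau_i}|\le\sqrt T/\varepsilon .
$$

Bounding $\max_iB_z^i$ at each grid time gives $\mathbb EB^\iota_{\tau_\iota}\le\sqrt{2\log b}\ \mathbb E\sqrt{\tau_\iota}+O_\varepsilon(1)$. Finally, at each grid time $z$,

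$$
\mathbb P[\tau_\iota\le z]\ge\mathbb E\sum_i\nu_z^i\mathbf 1\{\nu_z^i\ge\varepsilon\}\ge\mathbb E|\nu_z|^2-\varepsilon\ge\chi(z)-\varepsilon .
$$

So $\mathbb E\sqrt{\tau_\iota}\le\mathbb E\sqrt\tau+o_\varepsilon(1)$. Let $b\to\infty$ and then $\varepsilon\to0$. The limiting ratio is less than one by the Cauchy–Schwarz inequality, since $\xi'$ is not constant. ∎

The ratio $2\sqrt k/(k+1)$ also appears for online algorithms in the dense subtensor problem (Bhamidi, Gamarnik and Gong, 2025).

**Proof of item 2.** A policy into $\mathcal Y$ is also a policy into the cube, so we bound $\mathsf A$ for $\mathcal Y_0=\{-1,1\}$. Here $T=k$. Put $z_i=k2^{-i}$, so that $1-\chi(z_i)\le i/(k-1)$.

For a feasible $M$, let $\sigma_i\in\{-1,1\}$ be the sign of $M_{z_i}$. Then $\mathbb E|M_T-\sigma_i|=1-\mathbb E|M_{z_i}|\le i/(k-1)$. The increment $B_{z_{i-1}}-B_{z_i}$ has variance $z_i$ and is independent of $\sigma_i$. Truncating it at $2\sqrt{z_i\log k}$ gives

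$$
\mathbb E[M_T(B_{z_{i-1}}-B_{z_i})]\le\sqrt{z_i}\Big(\frac{2i\sqrt{\log k}}{k-1}+\frac2{k^2}\Big).
$$

Summing over $i\ge1$ yields $\mathsf A\le C\sqrt{(\log k)/k}$.

A greedy packing gives $e^{\alpha N/2}$ points of $\mathcal Y$ whose overlaps have absolute value at most $1-\delta_\alpha$, for some $\delta_\alpha>0$. Their reward differences have variance at least $2\delta_\alpha N$. Sudakov's minoration gives $\mathsf{OPT}\ge c_\alpha>0$, uniformly in $k$. ∎

**Proof of item 3.** Take $\psi(x)=x^{(2)}$, $\lambda=1/\kappa$, and the lifted linear oracle $\hat y(\theta)\in\operatorname{argmax}_{y\in\mathcal Y}\langle\theta,y\otimes y\rangle$. The direction $\Theta=X^{(2)}+\lambda Z$ has the law of $\sqrt{1+\lambda^2}\,X^{(2)}$, and $\mathbb E[X^{(2)}|\Theta]=\Theta/(1+\lambda^2)$. The expected reward is therefore $N\,\mathsf{OPT}/\sqrt{1+\lambda^2}$. ∎
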